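\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Var}{Var}

\title{Uniqueness without weak coupling in a mean field game of innovation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stationary mean field game of Barker, Degond, Martin and Mu\^uls, firms raise their productivity by hiring research labour and by receiving knowledge spillovers through a network of sectors. For a fixed price index, the equilibrium is known to be unique when the spillovers are weak. In this paper, we prove that it is unique for every network and every spillover strength, provided the exponent $\gamma\in(0,1)$ describing returns to labour is at most $7/8$. Some restriction on $\gamma$ is necessary: for every $\gamma$ close enough to $1$, we construct economies with at least three equilibria, even with a single sector. For arbitrary $\gamma$, we prove uniqueness when the rescaled spillover matrix has spectral radius at most $6(1-\gamma)$, and we show that this is optimal up to a constant factor as $\gamma\to1$. Finally, for $\gamma\le1/2$, uniqueness on every network persists when the price index is endogenous.
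\end{abstract}

\section{Introduction}

Research carried out in one sector of an economy makes firms in other sectors more productive. Barker, Degond, Martin and Mu\^uls~\cite{BDMM} described these knowledge spillovers by a stationary mean field game (MFG), in which the productivity of a firm has two sources of drift. The first is $h^\gamma$, where $h$ is the research labour that the firm hires and $\gamma\in(0,1)$. The second is a weighted sum of the mean productivities of all sectors, with weights that are meant to be calibrated to patent citations. Their main theorem, for a fixed price index, states that an equilibrium exists and that it is unique if the weights are small enough. Since calibrated weights need not be small, it is important to know whether this assumption can be removed.

The usual approaches to uniqueness in MFGs do not answer this question. The monotonicity argument of Lasry and Lions~\cite{LL} concerns interactions through the cost, whereas here the interaction is in the drift. Without monotonicity, uniqueness is known for several populations under smallness assumptions~\cite{BC}, and in a regime of large discounting~\cite{CC}, but it fails in general~\cite{BF}. A recent result for finite--state games with interaction in the dynamics~\cite{CDF} requires strongly monotone costs that dominate this interaction. The closest work in method is by Munoz~\cite{Mu}, who proved that the self--consistency map of the Kuramoto MFG is concave, using shape estimates for the linearised Hamilton--Jacobi--Bellman (HJB) equation. That game has one population, a quadratic Hamiltonian and a coupling in the cost. For the innovation model itself, we know of no improvement on~\cite{BDMM}.

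In this paper, we show that the answer depends on the returns to labour. If $\gamma\le7/8$, the equilibrium is unique whatever the network and the other parameters (Theorem~\ref{thm:main}). If $\gamma$ is close enough to $1$, there are wages and networks with at least three equilibria (Theorem~\ref{thm:mult}). For all $\gamma$, we give explicit conditions for uniqueness that cover both weak and strong coupling, and the condition for weak coupling has the optimal order as $\gamma\to1$. We also treat the endogenous price index, which was used in the simulations of~\cite{BDMM} but not in their analysis. For that model we prove existence for all $\gamma$, and uniqueness on every network for $\gamma\le1/2$, which includes the baseline value of those simulations (Theorem~\ref{thm:price}).

We take from~\cite{BDMM} the reduction of the MFG to a finite--dimensional fixed point problem. We also use the known principle that a map with elasticities smaller than one is a contraction in a logarithmic metric, see Thompson~\cite{Th} and, for economic networks, Allen, Arkolakis and Li~\cite{AAL}. Our main task is therefore to bound the elasticity of a sector's mean productivity with respect to the spillover it receives. The difficulty is that a larger spillover makes some firms hire more labour and others hire less. We estimate both responses pointwise, with constants that depend only on $\gamma$.

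The rest of the paper has four sections. Section~\ref{sec:model} recalls the model. Section~\ref{sec:mfg} states and proves the uniqueness theorem. Section~\ref{sec:more} deals with the endogenous price index and constructs multiple equilibria, using a calculation given in Appendix~\ref{sec:app}. Section~\ref{sec:conc} describes what remains open.

\section{Model description}\label{sec:model}

We work directly with the mean field model, and refer to~\cite{BDMM} for its microscopic derivation.

\subsubsection*{Firms}
The economy has $L\ge1$ sectors. Sector $\ell$ contains a proportion $A_\ell>0$ of the firms, with $\sum_\ell A_\ell=1$, and their productivities have density $m_\ell$ on $\Omega=(0,\bar z)$. The number $p(\ell,j)\ge0$ is the strength of the spillover from sector $j$ to sector $\ell$. A firm in sector $\ell$ that hires labour $h\ge0$ has productivity
\[
dZ=\left(h^\gamma+k_\ell\right)dt+\sigma\,d\mathcal B\,,\qquad k_\ell=\sum_{j=1}^LA_j\,p(\ell,j)\int_\Omega z\,m_j(z)\,dz\,,
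\]
reflected at $0$ and $\bar z$, where $\mathcal B$ is a Brownian motion and $\sigma>0$. It maximises
\[
\mathbb E\int_0^\infty e^{-\rho t}\left(B^{1-\alpha}Z^\alpha-wh\right)dt\,,
\]
where $\alpha\in(0,1)$, $\rho>0$ is the discount rate and $w>0$ is the wage.

\subsubsection*{Consumers}
Consumer demand and the price index enter only through the number $B>0$. As in the main theorem of~\cite{BDMM}, we take $B$ to be given, except in Section~\ref{sec:price}. There it is an unknown, determined as in~\cite[Section 4.1]{BDMM} by
\begin{equation}\label{eq:price}
B^{1-\alpha}\sum_{\ell=1}^LA_\ell\int_\Omega z^\alpha m_\ell(z)\,dz=1\,.
\end{equation}

\section{The MFG model}\label{sec:mfg}

\subsection{Problem formulation}

Put $\beta=\gamma/(1-\gamma)$ and $x_+=\max(x,0)$. With $k_\ell$ as above, the stationary MFG system is
\begin{subequations}\label{eq:mfg}
\begin{align}
&-\tfrac{\sigma^2}2V_\ell''+\rho V_\ell-k_\ell V_\ell'-(1-\gamma)\left(\tfrac\gamma w\right)^\beta(V_\ell')_+^{\beta+1}=B^{1-\alpha}z^\alpha\,,\\
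&-\tfrac{\sigma^2}2m_\ell''+\left(\left[k_\ell+\left(\tfrac\gamma wV_\ell'\right)_+^\beta\right]m_\ell\right)'=0\,,\qquad\int_\Omega m_\ell\,dz=1\,,\\
&V_\ell'=0\quad\text{and}\quad\tfrac{\sigma^2}2m_\ell'=k_\ell m_\ell\quad\text{at }z=0,\bar z\,.
\end{align}
\end{subequations}

\begin{definition}
A solution of the MFG is a family $(m_\ell,V_\ell)_{\ell=1}^L$ of functions in $H^1(\Omega)$, with $m_\ell>0$, that satisfies~\eqref{eq:mfg} weakly. The rescaled spillover matrix and its row sums are
\[
S_{\ell j}=\frac{2\bar z^2}{\sigma^2}A_j\,p(\ell,j)\,,\qquad s_\ell=\sum_{j=1}^LS_{\ell j}\,.
\]
We write $\spr(S)$ for the spectral radius of $S$.
\end{definition}

Every non--negative square matrix $S$ arises from some network. To remove redundant parameters, let $\nu=\sigma^2/2$ and
\[
\theta=\frac{w\bar z}\gamma\left(\frac\nu{\bar z}\right)^{1/\beta},\qquad r=\frac{\rho\bar z^2}\nu\,,\qquad c=\frac{B^{1-\alpha}\bar z^{2+\alpha}}{\nu\theta}\,.
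\]
We replace $V_\ell(z)$, $m_\ell(z)$ and $k_\ell$ by $V_\ell(\bar zz)/\theta$, $\bar zm_\ell(\bar zz)$ and $\bar zk_\ell/\nu$, keeping the same names. The flux in the Fokker--Planck equation is constant, and hence zero. So each pair $(m_\ell,V_\ell)$ solves the auxiliary system
\begin{subequations}\label{eq:aux}
\begin{align}
&-V''+rV-kV'-H(V')=cz^\alpha\,,\qquad V'(0)=V'(1)=0\,,\label{eq:hjb}\\
&m'=\left(k+(V')_+^\beta\right)m\,,\qquad\int_0^1m\,dz=1\,,\label{eq:fp}
\end{align}
\end{subequations}
on $(0,1)$, where $H(x)=x_+^{\beta+1}/(\beta+1)$ and $k=k_\ell=\sum_jS_{\ell j}\int_0^1zm_j\,dz$. All proofs use these variables, and integrals without limits are over $(0,1)$. The wage enters only through $c$, and varying it gives every $c>0$.

We use the following results. Here and elsewhere, the numbering is that of the arXiv version.

\begin{proposition}[{\cite[Theorems 3.4, 3.8, 3.13 and Proposition 3.5]{BDMM}}]\label{prop:known}
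For each $k\ge0$ and $c>0$, the system~\eqref{eq:aux} has a unique solution. It satisfies $V\in C^2([0,1])$, $V'>0$ in $(0,1)$, $V''(0)>0>V''(1)$ and $H(V')\le c$. Define
\[
f(k)=\int zm\,dz\,,\qquad\Phi_\ell(k_1,\dots,k_L)=\sum_{j=1}^LS_{\ell j}f(k_j)\,.
\]
Then solutions of the MFG are in one--to--one correspondence with fixed points of $\Phi$ in $[0,\infty)^L$, and there is at least one.
\end{proposition}

\subsection{Uniqueness of solutions to the MFG}

\begin{theorem}\label{thm:main}
Let $L\ge1$, $\alpha,\gamma\in(0,1)$ and $\bar z,\sigma,\rho,w,B>0$. The MFG~\eqref{eq:mfg} has exactly one solution if any one of the following conditions holds:
\begin{enumerate}
\item $\gamma\le7/8$;
\item $\spr(S)\le6(1-\gamma)$;
\item for each sector $\ell$, either $s_\ell\le3(1-\gamma)$ or $s_\ell\ge6/(1-\gamma)$.
\end{enumerate}
In each case, the iterates of $\Phi$ converge geometrically to its fixed point from every starting point.
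\end{theorem}

\begin{proof}[Proof outline]
We differentiate~\eqref{eq:hjb} with respect to $k$ and represent the result by a Green's function. This gives upper and lower bounds for the derivative of the optimal drift (Propositions~\ref{prop:upper} and~\ref{prop:lower}). Integrating them with the help of~\eqref{eq:fp}, we obtain
\[
-\frac{(\beta-1)_+}6\le\frac k{f}\,\frac{df}{dk}\le\frac12+\frac{3\beta}{16e}\,,
\]
together with a bound for $|df/dk|$ (Theorem~\ref{thm:elast}). The condition $\gamma\le7/8$ is $\beta\le7$, and it makes $\Phi$ a contraction in a logarithmic metric. The proof is completed at the end of this section.
\end{proof}

\subsubsection*{The auxiliary HJB equation}

For the solution of~\eqref{eq:aux}, we write
\[
u=V'\,,\qquad b=u^\beta\,,\qquad a=k+b\,,
\]
so that $a$ is the optimal drift and $m'=am$. Primes denote derivatives in $z$ and dots denote derivatives in $k$. By~\eqref{eq:hjb}, $u\in C^1([0,1])\cap C^2((0,1))$ and
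\begin{equation}\label{eq:u}
-u''-au'+ru=g\,,\qquad u(0)=u(1)=0\,,\qquad\text{where }g(z)=c\alpha z^{\alpha-1}\,.
\end{equation}

The derivatives with respect to parameters are justified as follows. The linearisation of~\eqref{eq:hjb} is $W\mapsto-W''-aW'+rW$, from the functions in $C^2([0,1])$ with Neumann conditions to $C([0,1])$. It is Fredholm of index zero, and testing against $mW$ shows that it is injective. Since $H\in C^1(\mathbb R)$, the implicit function theorem shows that $(k,c)\mapsto V$ is $C^1$ with values in $C^2([0,1])$. Hence $u/(z(1-z))$ is a $C^1$ function of $(k,c)$ with values in $C([0,1])$, and it is strictly positive by Proposition~\ref{prop:known}. Therefore $b$, $m$ and $f$ are $C^1$ in $(k,c)$, even if $\beta<1$. Moreover,
\begin{equation}\label{eq:lin}
-\dot V''-a\dot V'+r\dot V=u\,,\qquad\dot V'(0)=\dot V'(1)=0\,,\qquad\dot a=1+\beta u^{\beta-1}\dot u\,.
\end{equation}

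In the next two lemmas, $a$ can be any non--negative continuous function on $[0,1]$. The function $m$ is the probability density with $m'=am$, and $M(z)=\int_0^zm\,dy$.

\begin{lemma}\label{lem:shape}
Let $u\in C^1([0,1])\cap C^2((0,1))$ solve~\eqref{eq:u}. Then:
\begin{enumerate}
\item $u>0$ in $(0,1)$, and $u$ has a single interior critical point $z_*$, where it attains its maximum $u_*$;
\item $mu'$ is decreasing on $[0,z_*]$;
\item for $0<s<u_*$, the two points $z_-(s)<z_+(s)$ at which $u=s$ satisfy $z_-(s)+z_+(s)\le1$. In particular, $z_*\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Properties (1) and (2): Since $g>0$, $u$ has no non--positive interior minimum, so $u>0$. Let $\psi=ru-g$. Then $(mu')'=m\psi$, and $\psi'=ru'-g'>0$ wherever $u'\ge0$. Suppose that $u'\ge0$ and $\psi\ge0$ at some $z_1\in(0,1)$. Then $\psi$ and $mu'$ are positive immediately to the right of $z_1$, and both increase as long as both are positive. So $u$ increases on $(z_1,1)$, which contradicts $u(1)=0$. Hence $\psi<0$ wherever $u'\ge0$. In particular $u''<0$ at every interior critical point, so there is only one, and both properties follow.

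Property (3): On each branch,
\[
\frac d{ds}\,\frac12u'(z_\pm(s))^2=u''(z_\pm(s))=rs-(g+au')(z_\pm(s))\,.
\]
The function $g+au'$ is larger at $z_-(s)$ than at $z_+(s)$, and $u'(z_\pm(s))\to0$ as $s\to u_*$. Integrating from $s$ to $u_*$ gives $u'(z_-(s))\ge|u'(z_+(s))|$. Therefore the derivative of $z_-+z_+$, which is $1/u'(z_-)-1/|u'(z_+)|$, is non--positive. Since $z_-+z_+\to1$ as $s\to0$, the result follows.
\end{proof}

Let $h_0$ and $h_1$ solve $h''=ah'+rh$, with $h_0(0)=h_1(1)=0$ and $h_0'(0)=-h_1'(1)=1$. The equation can be written as $(h'/m)'=rh/m$. So $h_0$ and $h_1$ are positive in $(0,1)$, $h_0'/m$ is positive and increasing, and $-h_1'/m$ is positive and decreasing. For $z\in(0,1)$ and $y\in[0,1]$, define
\[
G(z,y)=\frac{h_0(\min(z,y))\,h_1(\max(z,y))}{h_0'(z)h_1(z)-h_0(z)h_1'(z)}\,,\qquad G_y=\partial_yG\,.
\]

\begin{lemma}\label{lem:green}
The function $G$ has the following properties:
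\begin{enumerate}
\item $G_y>0$ for $y<z$, $G_y<0$ for $y>z$, and $|G_y(z,y)|\le m(y)/m(z)$;
\item $G(z,z)\le M(z)(1-M(z))/m(z)$;
\item if $z\ge1/2$, $0\le y_-\le y_+$ and $y_-+y_+\le1$, then $G(z,y_-)\le G(z,y_+)$;
\item if $F$ is absolutely continuous and $W\in C^2([0,1])$ solves $-W''-aW'+rW=F$ with $W'(0)=W'(1)=0$, then
\[
W'(z)=-\int G_y(z,y)F(y)\,dy=\int G(z,y)F'(y)\,dy\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Properties (1) and (2): By construction, $G_y(z,z^-)=\chi$ and $G_y(z,z^+)=\chi-1$ for some $\chi\in(0,1)$. The monotonicity of $h_0'/m$ and $h_1'/m$ gives
\[
0<G_y\le\chi\frac{m(y)}{m(z)}\quad(y<z)\,,\qquad0<-G_y\le(1-\chi)\frac{m(y)}{m(z)}\quad(y>z)\,.
\]
Integrating in $y$, we find $m(z)G(z,z)\le\min\{\chi M(z),(1-\chi)(1-M(z))\}$. Property (2) follows, because either $\chi\le1-M(z)$ or $1-\chi\le M(z)$.

Property (3): If $y_+\le z$, this follows from Property (1). Otherwise $y_-\le1-y_+<1-z\le z$. Let $\lambda=\sqrt r$. Since $a\ge0$, we have $h_0''\ge\lambda^2h_0$ and $h_1''\le\lambda^2h_1$. So $h_0'\sinh\lambda y-\lambda h_0\cosh\lambda y$ is non--decreasing and vanishes at $0$, while $h_1'\sinh\lambda(1-y)+\lambda h_1\cosh\lambda(1-y)$ is non--increasing and vanishes at $1$. Hence $h_0(y)/\sinh\lambda y$ and $h_1(y)/\sinh\lambda(1-y)$ are both non--decreasing, and
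\[
\frac{G(z,y_-)}{G(z,z)}=\frac{h_0(y_-)}{h_0(z)}\le\frac{\sinh\lambda y_-}{\sinh\lambda z}\le\frac{\sinh\lambda(1-y_+)}{\sinh\lambda(1-z)}\le\frac{h_1(y_+)}{h_1(z)}=\frac{G(z,y_+)}{G(z,z)}\,.
\]

Property (4): We integrate by parts on $(0,z)$ and $(z,1)$. Both $G(z,\cdot)$ and $W'$ vanish at $0$ and $1$, and $G_y$ jumps by $-1$ at $z$. Therefore
\[
\int G_y\left(W''+aW'-rW\right)dy=W'(z)+\int\left(-G_{yy}+aG_y+rG\right)W'\,dy=W'(z)\,.
\]
A further integration by parts gives the second formula.
\end{proof}

We now return to $a=k+b$, and set
\[
N=\frac Mm\,,\qquad E=\int_0^{1/2}e^{-ky}\,dy\,.
\]
Since $a\ge k$, we have $m(y)/m(z)\le e^{-k(z-y)}$ for $y\le z$. Hence
\begin{equation}\label{eq:N}
N(z)\le\int_0^ze^{-ky}\,dy\le z\,,\qquad kN\le1\,,\qquad bN=1-kN-N'\,.
\end{equation}

The first estimate says that a larger spillover can increase hiring only in the lower half of the productivity range, and it limits the size of the increase.

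\begin{proposition}\label{prop:upper}
We have $\dot a\le1+\beta Eb$ on $(0,1/2]$ and $\dot a\le1$ on $[1/2,1)$.
\end{proposition}

\begin{proof}
By~\eqref{eq:lin}, we need $\dot u\le Eu$ on the first interval and $\dot u\le0$ on the second. Lemma~\ref{lem:green}(4), with the substitution $s=u(y)$ on each side of $z_*$, gives
\begin{equation}\label{eq:layer}
\dot u(z)=\int_0^{u_*}\left[G(z,z_-(s))-G(z,z_+(s))\right]ds\,.
\end{equation}
If $z\ge1/2$, the integrand is non--positive by Lemmas~\ref{lem:shape}(3) and~\ref{lem:green}(3).

Next let $z_*\le z\le1/2$. For $s>u(z)$, we have $z_-(s)<z_+(s)<z$, so the integrand in~\eqref{eq:layer} is negative. For $s\le u(z)$, it is at most $G(z,z)\le N(z)\le E$. Hence $\dot u(z)\le Eu(z)$.

Finally let $z\le z_*$. Evaluating~\eqref{eq:lin} at a maximum point of $\dot V$ gives $r\dot V\le u_*$. So $(m\dot u)'=m(r\dot V-u)\le m(u_*-u)$. For $y\le z_*$, Lemma~\ref{lem:shape} gives
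\[
u_*-u(y)=\int_y^{z_*}u'(x)\,dx\le u'(y)\int_y^{z_*}\frac{m(y)}{m(x)}\,dx\le Eu'(y)\,.
\]
Therefore $m(z)\dot u(z)\le E\int_0^zmu'\,dy\le Em(z)u(z)$.
\end{proof}

The second estimate limits the extent to which spillovers crowd out a firm's own research.

\begin{proposition}\label{prop:lower}
If $\beta\ge1$, then $\dot a>-(\beta-1)\,bN(1-M)$ in $(0,1)$. If $\beta\le1$, then $\dot a\ge0$.
\end{proposition}

\begin{proof}
Let $\beta\ge1$. By Lemma~\ref{lem:green}(1) and (4), $-\dot u(z)\le\int_0^zG_y(z,y)u(y)\,dy$. Young's inequality gives $\beta u(z)^{\beta-1}u(y)\le(\beta-1)b(z)+b(y)$. So
\[
1-\dot a(z)\le(\beta-1)\,b(z)\,G(z,z)+\frac1{m(z)}\int_0^zbm\,dy\,.
\]
The last term is less than $1$, because $bm\le m'$ and $m(0)>0$. Lemma~\ref{lem:green}(2) now gives the first claim, and also the second if $\beta=1$.

Let $\beta<1$, and put $\varphi(x)=x^{1-\beta}/\beta$ and $D=\dot u+\varphi(u)$. Then $\dot a=\beta u^{\beta-1}D$, and $D$ is continuous on $[0,1]$ and vanishes at both ends. By~\eqref{eq:lin}, in $(0,1)$ we have
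\[
\Lambda:=\frac{(mD)'}m=r\dot V-u+\varphi'(u)u'+a\varphi(u)\,.
\]
We differentiate, using~\eqref{eq:u} and the identity $a'\varphi(u)=u'$, to get
\[
\Lambda'=rD+\varphi''(u)(u')^2-\varphi'(u)g-r\left(\varphi(u)-u\varphi'(u)\right)\le rD\,.
\]
The inequality holds because $\varphi$ is concave and increasing, with $\varphi(0)=0$. If $D$ is negative somewhere, there is an interval on which $D<0$ and at whose ends $D=0$. On this interval $\Lambda$ is decreasing. However, $(mD)'$ must be negative at one point of the interval and positive at a later point, which is a contradiction. So $D\ge0$.
\end{proof}

\subsubsection*{The auxiliary Fokker--Planck equation}

To pass from the drift to the mean productivity, we use the function
\[
K(z)=\int_0^z(f-y)\,m(y)\,dy\,.
\]
It vanishes at $0$ and $1$ and is positive in between. Its integral is the variance $\Var(m)$. Since $m$ is increasing, $1/2\le f<1$. The first two parts of the next lemma are forms of the classical covariance identity and of the classical comparison of Lorenz curves.

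\begin{lemma}\label{lem:K}
With $\kappa=\max(3,k)$, we have:
\begin{enumerate}
\item $\dot f=\int\dot aK\,dz$;
\item $K\le fM(1-M)$;
\item $k\Var(m)\le f/2$ and $\Var(m)\le\kappa^{-2}$;
\item $\int_0^{1/2}bK\,dz\le\frac3{4e}fe^{-k/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (1): By~\eqref{eq:fp}, $\dot m/m$ differs from $\int_0^z\dot a\,dy$ by a constant. Since $\int\dot m\,dz=0$,
\[
\dot f=\int(z-f)\dot m\,dz=-\int K'\,\frac{\dot m}m\,dz=\int\dot aK\,dz\,.
\]

Property (2): The function $fM(1-M)-K$ vanishes at $0$ and $1$, and its derivative is $mM(z/M-2f)$. As $M$ is convex and $M(0)=0$, the ratio $z/M$ is non--increasing. So the function first increases and then decreases, and it is non--negative.

Property (3): By Property (2) and $kM\le m$, we have $k\Var(m)\le f\int m(1-M)\,dz=f/2$. Next let $\mu_i=\int(1-z)^im\,dz$, so that $\mu_2=2\int(1-z)M\,dz$. The bounds $M\le zm$ and $kM\le m$ give $\mu_2\le2(\mu_1-\mu_2)$ and $k\mu_2\le2\mu_1$. Hence $\Var(m)=\mu_2-\mu_1^2\le2\mu_1/\kappa-\mu_1^2\le\kappa^{-2}$.

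Property (4): Let $\xi(y)=\int_y^{1/2}b\,dz$, so that $m(y)=m(1/2)e^{-k(1/2-y)}e^{-\xi(y)}$. Using $f-y\le f(1-y)$, Fubini's theorem and $\xi e^{-\xi}\le1/e$, we get
\[
\int_0^{1/2}bK\,dz\le f\int_0^{1/2}(1-y)\,m(y)\,\xi(y)\,dy\le\frac{f\,m(1/2)}e\int_0^{1/2}(1-y)\,e^{-k(1/2-y)}\,dy\,.
\]
In the last integral, the first factor decreases and has mean $3/4$, and the second is non--decreasing. By Chebyshev's inequality, the integral is at most $3E/4$. Finally, $1\ge\int_{1/2}^1m\,dz\ge m(1/2)\,e^{k/2}E$.
\end{proof}

\begin{theorem}\label{thm:elast}
For all $\alpha\in(0,1)$, $\beta,r,c>0$ and $k\ge0$,
\begin{equation}\label{eq:elast}
-\frac{(\beta-1)_+}6\le\frac{k\dot f}f\le\frac12+\frac{3\beta}{16e}\,,
\end{equation}
and the first inequality is strict if $\beta>1$. Furthermore,
\begin{equation}\label{eq:lip}
|\dot f|\le\frac{1+3\beta/2}{\max(3,k)^2}\,.
\end{equation}
\end{theorem}

\begin{proof}
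Upper bounds: Proposition~\ref{prop:upper} and Lemma~\ref{lem:K}(1) and (4) give
\[
\dot f\le\Var(m)+\frac{3\beta}{4e}\,fEe^{-k/2}\,.
\]
Now $kEe^{-k/2}=(1-e^{-k/2})e^{-k/2}\le1/4$, so the upper bound in~\eqref{eq:elast} follows from Lemma~\ref{lem:K}(3). Also, $\kappa^2Ee^{-k/2}$ is at most $9/2$ if $k\le3$, and at most $ke^{-k/2}<1$ if $k\ge3$. Since $27/(8e)<3/2$, we obtain $\dot f\le(1+3\beta/2)\kappa^{-2}$.

Lower bounds: If $\beta\le1$, then $\dot f\ge0$ by Proposition~\ref{prop:lower}. So let $\beta>1$, in which case
\begin{equation}\label{eq:low}
-\dot f<(\beta-1)\int bN(1-M)K\,dz\,.
\end{equation}
Put $n=kN$, so that $kM=nm$. We use Lemma~\ref{lem:K}(2), the identity in~\eqref{eq:N} and an integration by parts to find
\begin{align*}
\frac kf\int bN(1-M)K\,dz&\le k\int(1-n-N')\,M(1-M)^2\,dz\\
&=\int\left[n(1-n)(1-M)^2+n(1-M)(1-3M)\right]m\,dz\\
&=\int\left[2n(1-M)(1-2M)-n^2(1-M)^2\right]m\,dz\,.
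\end{align*}
For $x\ge0$, we have $2xy-x^2\le y_+^2$. So the last integral is at most
\[
\int(1-2M)_+^2\,m\,dz=\int_0^{1/2}(1-2x)^2\,dx=\frac16\,.
\]
With~\eqref{eq:low}, this gives the strict lower bound in~\eqref{eq:elast} for $k>0$. For $k=0$ it is trivial. Similarly,
\[
\int bNK\,dz\le\int(1-N')K\,dz=\Var(m)+\int(f-z)M\,dz=\frac32\Var(m)-\frac12(1-f)^2\,.
\]
Hence $-\dot f\le\frac32(\beta-1)\kappa^{-2}$, which completes the proof of~\eqref{eq:lip}.
\end{proof}

\subsubsection*{The fixed point problem}

Since $1/2\le f\le1$, the map $\Phi$ sends $[0,\infty)^L$ into the box $Q=\prod_\ell[s_\ell/2,s_\ell]$. The following lemma is the contraction principle of~\cite{Th,AAL} in our setting.

\begin{lemma}\label{lem:contr}
Suppose that $|k\dot f/f|<1$ on each of the intervals $[s_\ell/2,s_\ell]$. Then $\Phi$ has a unique fixed point, and its iterates converge to it geometrically from every starting point.
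\end{lemma}

\begin{proof}
We may assume $S\ne0$. By compactness, $|k\dot f/f|\le q<1$ on these intervals. The box $Q$ is complete in the metric $d(k,\tilde k)=\max_{\ell:s_\ell>0}|\log(k_\ell/\tilde k_\ell)|$. For $k,\tilde k\in Q$, the mean value theorem in the variable $\log k_j$ gives $f(k_j)\le e^{qd(k,\tilde k)}f(\tilde k_j)$ if $s_j>0$. This also holds if $s_j=0$, as then $k_j=\tilde k_j=0$. Multiplying by $S_{\ell j}$ and summing, we get $\Phi_\ell(k)\le e^{qd(k,\tilde k)}\Phi_\ell(\tilde k)$. By symmetry, $d(\Phi(k),\Phi(\tilde k))\le q\,d(k,\tilde k)$, and Banach's fixed point theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (1): Here $\beta\le7$. By Theorem~\ref{thm:elast}, for all $k\ge0$,
\[
-1<\frac{k\dot f}f\le\frac12+\frac{21}{16e}<0.99\,.
\]
So Lemma~\ref{lem:contr} applies to every matrix $S$.

Condition (2): By~\eqref{eq:lip}, $f$ is Lipschitz with constant
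\[
C_f=\frac{1+3\beta/2}9<\frac{1+\beta}6=\frac1{6(1-\gamma)}\,.
\]
Hence the iterates satisfy $|\Phi^i(k)-\Phi^i(\tilde k)|\le(C_fS)^i|k-\tilde k|$ componentwise. As $\spr(C_fS)<1$, the right hand side tends to zero geometrically. We conclude by taking $\tilde k$ to be a fixed point.

Condition (3): By~\eqref{eq:lip} and $f\ge1/2$, for $k>0$,
\[
\left|\frac{k\dot f}f\right|<\frac3{1-\gamma}\min\left(\frac k9,\frac1k\right).
\]
The right hand side is at most $1$ if $k\le3(1-\gamma)$ or $k\ge3/(1-\gamma)$, so Lemma~\ref{lem:contr} applies again.
\end{proof}

\section{Prices and multiple equilibria}\label{sec:more}

\subsection{Consumers}\label{sec:price}

When $\gamma\le1/2$, the optimal drift is monotone in both the spillover and the level of demand. This allows us to treat $B$ as an unknown.

\begin{theorem}\label{thm:price}
For all data, the system~\eqref{eq:mfg},~\eqref{eq:price} has a solution $(m,V,B)$. If $\gamma\le1/2$, this solution is unique, for every network.
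\end{theorem}

\begin{proof}
Let $f_\alpha(k,c)=\int z^\alpha m\,dz\in[1/2,1]$, where $m$ solves~\eqref{eq:aux}. In rescaled variables,~\eqref{eq:price} reads
\begin{equation}\label{eq:price2}
c\sum_\ell A_\ell f_\alpha(k_\ell,c)=c_0:=\frac{\bar z^2}{\nu\theta}\,.
\end{equation}
The map $(k,c)\mapsto\left(\Phi(k;c),\,c_0/\sum_\ell A_\ell f_\alpha(k_\ell,c)\right)$ is continuous from $Q\times[c_0,2c_0]$ to itself, so Brouwer's theorem gives a solution.

Now let $\beta\le1$. Differentiating~\eqref{eq:hjb} in $c$ and using Lemma~\ref{lem:green}(4), we get $\partial_cu=\int G\,\alpha y^{\alpha-1}dy\ge0$. Together with Proposition~\ref{prop:lower}, this shows that $a$ is non--decreasing in $k$ and $c$. Increasing $a$ multiplies $m$ by a non--decreasing function of $z$, so $f$ and $f_\alpha$ are also non--decreasing in $k$ and $c$. By Theorem~\ref{thm:main}, $\Phi(\cdot\,;c)$ has a unique fixed point $k(c)$, which is the limit of the iterates starting from $0$. Each iterate is non--decreasing in $c$, and hence so is $k(c)$. With $k=k(c)$, the left hand side of~\eqref{eq:price2} is therefore strictly increasing in $c$. So $c$ is unique, and it determines $B$, $m$ and $V$.
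\end{proof}

\subsection{Nearly constant returns to labour}

We now fix $B$ again, and show that the restriction on $\gamma$ in Theorem~\ref{thm:main}(1) cannot simply be dropped.

\begin{theorem}\label{thm:mult}
Fix $\bar z,\sigma,\rho,B>0$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item For every $\gamma$ close enough to $1$, there are a wage $w$ and a network of two sectors for which~\eqref{eq:mfg} has at least three solutions.
\item Suppose that $r=2\rho\bar z^2/\sigma^2$ is large enough, and that $\alpha$ is close enough to $1$, depending on $r$. Then there is a constant $C_0=C_0(\alpha,r)$ with the following property. For every $\gamma$ close enough to $1$, there are a wage $w$ and a number $0<s\le C_0(1-\gamma)$ such that~\eqref{eq:mfg} has at least three solutions whenever all row sums of $S$ equal $s$. This includes the case of a single sector.
\end{enumerate}
\end{theorem}

In part (2) we have $\spr(S)=s$. So the bound in Theorem~\ref{thm:main}(2) is optimal, up to a constant factor, as $\gamma\to1$.

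The reason for multiplicity is that, for large $\beta$, the research effort $b=u^\beta$ switches on abruptly when the maximum of $u$ reaches $1$. Until this happens, firms behave as if they could not hire at all. We therefore consider the linear problem
\begin{equation}\label{eq:Y}
-Y_k''-kY_k'+rY_k=z^\alpha\,,\qquad Y_k'(0)=Y_k'(1)=0\,,\qquad U_k=Y_k'\,.
\end{equation}
As before, $k\mapsto Y_k$ is $C^1$ with values in $C^2([0,1])$. By Lemma~\ref{lem:shape} with $a\equiv k$, $U_k$ is positive in $(0,1)$ and has a unique maximum point $z_k$. We define
\[
\vartheta(k)=\frac{\dot U_k(z_k)}{U_k(z_k)}\,,
\]
which does not depend on $\beta$ or $c$.

\begin{proposition}\label{prop:switch}
Let $k_0\ge0$ satisfy $\vartheta(k_0)\ne0$. Then there are $\eta>0$ and $t\in\mathbb R$, with $t\vartheta(k_0)>0$, that have the following property. Suppose that $k^-=k^-(\beta)$ and $k^+=k^-+t/\beta$ are non--negative and tend to $k_0$ as $\beta\to\infty$. Then, for every large enough $\beta$, there is $c>0$ for which
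\[
f(k^+)>(1+\eta)f(k^-)\,.
\]
\end{proposition}

\begin{proof}
We use the following elementary consequence of the uniqueness of $z_{k_0}$. If non--negative continuous functions $\phi_\beta$ converge uniformly to $U_{k_0}$, then $\|\phi_\beta\|_{L^\beta}\to\|U_{k_0}\|_\infty$, and the probability measures proportional to $\phi_\beta^\beta\,dz$ converge weakly to the Dirac mass at $z_{k_0}$. Define
\[
I(k,c)=\int u^\beta\,dz\,,\qquad J(k)=\int U_k^\beta\,dz\,.
\]

Step 1: We compare $I$ with $J$. Let $k\in\{k^-,k^+\}$ and let $c$ be such that $I(k,c)\le1$. We apply Lemma~\ref{lem:green}(1) and (4) with $a\equiv k$, $W=V-cY_k$ and $F=H(u)$. This gives
\[
\|u-cU_k\|_\infty\le e^k\int H(u)\,dz\le\frac{e^k}\beta\|u\|_\infty\,.
\]
For large $\beta$, we have $k\le k_0+1$, $e^k/\beta\le1/2$ and $\|U_k\|_\infty\le2\|U_k\|_{L^\beta}$. Then $\|u\|_\infty\le2\|cU_k\|_\infty$, and so
\begin{equation}\label{eq:close}
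\|u-cU_k\|_\infty\le\frac{4e^{k_0+1}}\beta\,\|cU_k\|_{L^\beta}\,.
\end{equation}
We apply the triangle inequality in $L^\beta$ and take $\beta$th powers. This gives $C>1$, depending only on $k_0$, such that for all large $\beta$ and all $c>0$,
\begin{equation}\label{eq:IJ}
I(k,c)\le1\quad\Longrightarrow\quad C^{-1}c^\beta J(k)\le I(k,c)\le Cc^\beta J(k)\,.
\end{equation}

Step 2: We choose the constants. Let $f_0$ and $f_1$ be the means of the probability densities proportional to $\exp(k_0z)$ and to $\exp(k_0z+\mathbf 1_{\{z>z_{k_0}\}})$. Then $f_1>f_0$, and we define $\eta$ by $f_1=(1+2\eta)f_0$. Choose $\delta\in(0,1)$ with $e^\delta(1+\eta)<1+2\eta$, and then $t$ with $C^2e^{-t\vartheta(k_0)}<\delta$. As $\beta\to\infty$ and $k\to k_0$,
\[
\frac1\beta\frac{d}{dk}\log J(k)=\frac{\int\dot U_k\,U_k^{\beta-1}\,dz}{\int U_k\,U_k^{\beta-1}\,dz}\to\vartheta(k_0)\,.
\]
So $J(k^-)/J(k^+)\to e^{-t\vartheta(k_0)}$, and $C^2J(k^-)<\delta J(k^+)$ for large $\beta$.

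Step 3: We find the limit of $f(k^+)$. For fixed $k$ and $\beta$, $I(k,c)$ is continuous in $c$, and it tends to $0$ as $c\to0$ because $H(u)\le c$. By~\eqref{eq:IJ}, $I(k^+,c)>1$ for large $c$. So we can choose $c=c_\beta$ with $I(k^+,c_\beta)=1$. For these parameters, $b\,dz$ is a probability measure, and $u/c_\beta\to U_{k_0}$ uniformly by~\eqref{eq:close}. Hence $\int_0^zb\,dy\to\mathbf 1_{\{z>z_{k_0}\}}$ for $z\ne z_{k_0}$. Since $m$ is proportional to $\exp(k^+z+\int_0^zb\,dy)$, dominated convergence gives $f(k^+)\to f_1$.

Step 4: We bound $f(k^-)$. By~\eqref{eq:IJ}, $c_\beta^\beta J(k^+)\le C$. So, if $c\le c_\beta$ and $I(k^-,c)\le1$, then
\[
I(k^-,c)\le Cc_\beta^\beta J(k^-)\le C^2J(k^-)/J(k^+)<\delta\,.
\]
The continuous function $I(k^-,\cdot)$ therefore takes no value in $[\delta,1]$ on $(0,c_\beta]$. It tends to $0$ as $c\to0$, so $I(k^-,c_\beta)<\delta$. For the parameters $(k^-,c_\beta)$, we thus have $0\le\int_0^zb\,dy<\delta$. Hence $\limsup f(k^-)\le e^\delta f_0<f_1/(1+\eta)$, which proves the result.
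\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Recall that $\gamma\to1$ means $\beta\to\infty$, and that the wage can be chosen to give any $c>0$.

Part (1): The maximum principle gives $rY_k\le1$. Evaluating~\eqref{eq:Y} at $z_k$, we get $\max U_k\le1/k$. As the maximum point is unique, the envelope theorem shows that $\vartheta(k)$ is the derivative of $\log\max U_k$. So $\vartheta(k_0)<0$ for some $k_0>0$. We apply Proposition~\ref{prop:switch} with $k^+=k_0$ and $k^-=k_0+|t|/\beta$. For large $\beta$ we have $k^-<(1+\eta)k_0$, and hence $k^-f(k^-)<k_0f(k_0)$. Since $kf(k)\to\infty$ as $k\to\infty$, there is $k_1>k^-$ with $k_1f(k_1)=k_0f(k_0)$. Define
\[
s=\frac{k_0}{f(k_1)}=\frac{k_1}{f(k_0)}\,,\qquad S=\begin{pmatrix}0&s\\s&0\end{pmatrix}.
\]
Then $(k_0,k_1)$ and $(k_1,k_0)$ are distinct fixed points of $\Phi$. A third is $(k,k)$, where $k=sf(k)$, and such a $k$ exists by the intermediate value theorem.

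Part (2): By Lemma~\ref{lem:sign} below, $\vartheta(0)>0$. We apply Proposition~\ref{prop:switch} with $k_0=0$, $k^-=t/(\eta\beta)$ and $k^+=(1+\eta)k^-$. For large $\beta$, it allows us to choose $s$ with
\[
\frac{k^+}{f(k^+)}<s<\frac{k^-}{f(k^-)}\,.
\]
The function $k-sf(k)$ is negative at $0$, positive at $k^-$, negative at $k^+$ and positive for large $k$. So it has at least three zeros. If all row sums of $S$ equal $s$, each zero gives a fixed point $(k,\dots,k)$ of $\Phi$. Finally, $s<2k^-\le(4t/\eta)(1-\gamma)$ when $\gamma\ge1/2$.
\end{proof}

\section{Conclusion and future research}\label{sec:conc}

For a fixed price index and $\gamma\le7/8$, the innovation MFG has one equilibrium on every spillover network, and the fixed point iteration finds it from any starting point. When $\gamma$ is close to $1$, spillovers of size $O(1-\gamma)$ can already produce several equilibria for suitable parameters.

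Two questions remain open. First, let $\gamma_*$ be the infimum of the exponents for which uniqueness fails for some data. We have shown that $7/8\le\gamma_*<1$, but we have not determined $\gamma_*$, and we do not claim that $7/8$ is sharp. Second, with the endogenous price index, our uniqueness proof uses the monotonicity of the optimal drift, which we have only for $\gamma\le1/2$. It would be useful to know how far that result extends.

\appendix
\section{The sign of $\vartheta(0)$}\label{sec:app}

\begin{lemma}\label{lem:sign}
There is $r_0>0$ such that, for each $r\ge r_0$, we have $\vartheta(0)>0$ for all $\alpha<1$ close enough to $1$.
\end{lemma}

\begin{proof}
Let $\lambda=\sqrt r$, $\tau=\lambda/2$ and $\varepsilon=1-\alpha$. Put $U=U_0/\alpha$ and $P=\dot U_0/\alpha$. These functions vanish at $0$ and $1$, and satisfy $-U''+\lambda^2U=z^{-\varepsilon}$ and $-P''+\lambda^2P=U'$. Since $-(zU)''+\lambda^2zU=z^{1-\varepsilon}-2U'$, we have
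\[
U(z)=\int G(z,y)\,y^{-\varepsilon}\,dy\,,\qquad P(z)=\frac12\int(y-z)\,G(z,y)\,y^{-\varepsilon}\,dy\,,
\]
where $G$ is the Green's function for $a=0$, namely
\[
G(z,y)=\frac{\sinh(\lambda\min(z,y))\,\sinh(\lambda(1-\max(z,y)))}{\lambda\sinh\lambda}\,.
\]
These formulas define smooth functions of $(z,\varepsilon)$ near $(1/2,0)$. At $\varepsilon=0$, with $x=z-1/2$,
\[
U=\frac1{\lambda^2}\left(1-\frac{\cosh\lambda x}{\cosh\tau}\right),\qquad P=\frac1{2\lambda^2}\left(\frac{x\cosh\lambda x}{\cosh\tau}-\frac{\sinh\lambda x}{2\sinh\tau}\right).
\]
So, at $(z,\varepsilon)=(1/2,0)$,
\[
U'=P=0\,,\qquad U''=-\frac1{\cosh\tau}\,,\qquad P'=\frac{1-\tau\coth\tau}{2\lambda^2\cosh\tau}\,.
\]
Let $\omega(x)=\sinh(\tau-\lambda x)\log\frac{1+2x}{1-2x}$, which is positive on $(0,1/2)$. We differentiate the integral formulas and pair the points $y=1/2\pm x$. At $(1/2,0)$, this gives
\[
\partial_\varepsilon U'=-\frac1{2\sinh\tau}\int_0^{1/2}\omega\,dx\,,\qquad\partial_\varepsilon P=-\frac1{4\lambda\cosh\tau}\int_0^{1/2}x\,\omega\,dx\,.
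\]
By the implicit function theorem, $U$ has a critical point $z(\varepsilon)$ that depends smoothly on $\varepsilon$, with $z(0)=1/2$ and $dz/d\varepsilon=-\partial_\varepsilon U'/U''$. For small $\varepsilon>0$, it is the maximum point of $U$ by Lemma~\ref{lem:shape}. For $\lambda\ge2$, we obtain
\begin{align*}
\frac d{d\varepsilon}P(z(\varepsilon))\Big|_{\varepsilon=0}&=\frac{\tau\coth\tau-1}{4\lambda^2\sinh\tau}\int_0^{1/2}\omega\,dx-\frac1{4\lambda\cosh\tau}\int_0^{1/2}x\,\omega\,dx\\
&\ge\frac1{4\lambda\cosh\tau}\int_0^{1/2}\left(\frac12-\frac1\lambda-x\right)\omega\,dx\,.
\end{align*}
For $\lambda\ge4$, the last integrand is non--negative on $(0,1/4)$. The interval $(1/16,1/8)$ contributes at least a fixed positive multiple of $e^{3\lambda/8}$ to the integral, whereas the contribution of $(1/4,1/2)$ is $O(e^{\lambda/4})$. So the derivative is positive for all large $\lambda$. Since $P(z(\varepsilon))$ vanishes at $\varepsilon=0$, it is positive for small $\varepsilon>0$, which means that $\vartheta(0)>0$.
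\end{proof}

\end{document}
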